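# Spare Controllability Backbones in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllability backbone is a set of edges whose survival guarantees that a network keeps its strong structural controllability (SSC). This paper asks how different the backbones of one network can be, and whether a network can hold several in reserve. We consider undirected networks with $n$ vertices that are strong structurally controllable from $m$ leaders. We first show that any minimum backbone can be turned into any other by replacing at most $\binom m2$ edges, and that this bound is sharp. Our main result is that $k\ge2$ pairwise edge-disjoint backbones can exist only if $k(n-m)=O(m^2)$. More generally, if a randomly chosen backbone uses no edge with probability above $\rho\le1/2$, then $n-m=O(\rho m^2)$, even when the leaders are also chosen at random. Lattice constructions show that neither the exponent of $m$ nor that of $k$ can be improved in general. As an application, an edge-transitive graph with average degree at least three needs $\Omega(\sqrt{|E|})$ leaders.

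## I. Introduction

A common way to protect a network is to identify a sparse subnetwork that carries the desired property and to keep spare copies of it. For connectivity, this approach works at every scale. By the theorem of Tutte and Nash-Williams [1], [2], every $2k$-edge-connected graph has $k$ edge-disjoint spanning trees. An operator can therefore service one tree while relying on another, or rotate among the trees so that no link is critical for long.

This paper studies the corresponding question for controllability. Ahmad, Abbas and Shabbir [3] introduced the *controllability backbone*, an edge set whose presence keeps every subnetwork at least as controllable as the original network. They computed minimum backbones by zero forcing and observed that the result need not be unique. They called an edge *necessary* if it lies in every such backbone, and called the other backbone edges *contingent*.

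Contingent edges can give a misleading impression of redundancy. Consider a cycle $v_1v_2\cdots v_n$ with leaders $v_1$ and $v_n$. Its minimum backbones are obtained by deleting any one edge from the path $v_1v_2\cdots v_n$. No edge is necessary, yet any two of these backbones agree in all but one edge. We therefore ask how much of a backbone can be replaced *at once*, and how many disjoint replacements can exist.

Our main contributions, for undirected networks with $n$ vertices that are strong structurally controllable from $m$ leaders, are as follows:

1. Any two minimum backbones satisfy $|B\setminus B'|\le\binom m2$, and this is sharp for every $m$. The largest network with two edge-disjoint backbones has exactly $\binom{m+1}2$ vertices (Section III).
2. If there are $k\ge2$ pairwise edge-disjoint backbones, then $k(n-m)\le4000\,m^2$. This is our main result, and we prove it in a stronger form for random backbones and random leader sets (Section IV).
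3. Edge-transitive graphs with average degree at least three need at least $\sqrt{|E|}/64$ leaders (Section IV).
4. The bound in item 2 has the right order for every fixed $k$. It is also tight up to a factor $m^{o(1)}$ along a sequence with $k=m^{1-o(1)}$ (Section V).

When the leaders do not control the whole network, the upper bounds in items 1 and 2 hold for the zero forcing-based backbones of [3], with $n$ replaced by the size of the derived set.

Earlier work on resilient SSC selects leaders that tolerate a given number of failures (e.g., [4]). As the cycle shows, such tolerance does not provide a spare backbone. The closest results come from routing. Ferrero et al. [5] showed that forcing chains are exactly the spanning systems of disjoint paths that are determined by their sets of initial and final vertices. Xu and Han [6] showed that two systems of $p$ and $q$ disjoint paths can be routed with at most $2pq$ branching vertices. Chekuri and Chuzhoy [7] proved a quartic bound of the same kind.

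In view of [5], Theorem III.2 below without its term for common leaders is a translation of the theorem of Xu and Han. Section III thus refines a known bound and proves it by a different method, an exact count of crossings in a planar diagram. Applied pair by pair, these results give the same bound for $k$ backbones as for two. Our main result gains a factor of order $k$, by showing that the additional backbones force additional crossings in the diagram of a typical pair.

Section II sets up the problem. Section III compares two backbones, and Section IV treats many backbones. Section V gives the constructions, and Section VI concludes the paper.

## II. Preliminaries and Problem Formulation

### A. Notations and System

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and let $V_\ell\subseteq V$ be a set of $m\ge1$ leaders. The other vertices are followers. The dynamics are
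$$\dot x(t)=Mx(t)+Hu(t).$$
Here $M$ is a real symmetric matrix whose nonzero off-diagonal entries correspond exactly to the edges of $G$, and the columns of $H$ are the unit vectors of the leaders. The network is *strong structurally controllable* if $(M,H)$ is controllable for every such $M$.

### B. Zero Forcing and Backbones

**Definition** (*Zero Forcing Process*). Initially the leaders are black and the followers are white. A black vertex with exactly one white neighbor may *force* that neighbor, which becomes black. Forces are performed one at a time. The process is *complete* when no further force is possible.

The final black set, called the *derived set*, does not depend on the choices made [8]. Its size is $\zeta(G,V_\ell)$. If it equals $V$, then $V_\ell$ is a *zero forcing set* (ZFS). The network is strong structurally controllable if and only if $V_\ell$ is a ZFS [9].

**Definition** (*Backbone* [3]). A set $B\subseteq E$ is a *ZFS-based backbone*, or simply a *backbone*, if $\zeta(\hat G,V_\ell)\ge\zeta(G,V_\ell)$ for every $\hat G=(V,\hat E)$ with $B\subseteq\hat E\subseteq E$.

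When $V_\ell$ is a ZFS, this says that every such $\hat G$ is strong structurally controllable. In that case these sets are exactly the controllability backbones of [3].

The $\zeta(G,V_\ell)-m$ edges along which a complete process forces form a backbone [3, Theorem III.2]. We also need the converse.

**Lemma II.1.** *If $B\subseteq E$ does not contain the edge set of any complete process, then there is $Y\subseteq E\setminus B$ with $|Y|\le m$ and $\zeta(G-Y,V_\ell)<\zeta(G,V_\ell)$.*

*Proof.* Run the process in $G$ for as long as possible, forcing only along edges of $B$. Let $A$ be the resulting black set. The process is not complete, so $|A|<\zeta(G,V_\ell)$.

Let $Y$ be the set of edges along which a force is now possible. Then $Y\cap B=\emptyset$. The black ends of these edges are distinct and have not yet forced. Exactly $m$ black vertices have not forced, so $|Y|\le m$. In $G-Y$, no vertex of $A$ has exactly one neighbor outside $A$. Hence the derived set of $G-Y$ is contained in $A$. ∎

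Thus the minimum backbones are exactly the edge sets of complete processes, and every backbone contains a minimum one.

### C. Spare Backbone Problem

> **Problem 1.** Given $m$, how large can $|B\setminus B'|$ be for two minimum backbones of a network with $m$ leaders?

> **Problem 2.** Given $m$ and $k\ge2$, estimate the largest number $f_k(m)$ of followers in a strong structurally controllable network with $m$ leaders and $k$ pairwise edge-disjoint backbones.

## III. Crossing Diagrams for Two Backbones

The main idea is to use the clocks of two processes as coordinates in the plane. Paths that alternate between the two backbones, which also appear in [6], [7], then become monotone curves. The crossings of these curves can be counted exactly.

### A. Time Intervals

Fix a complete process from a ZFS of size $p$, with edge set $B$. Number its forces $1,\dots,n-p$ and put $T=n-p+1$. Let $x^-(v)$ be the step at which $v$ becomes black, or $0$ if $v$ is a leader. Let $x^+(v)$ be the step at which $v$ forces, or $T$ if it never does. The open interval $I(v)=(x^-(v),x^+(v))$ is nonempty and has integer ends. Moreover:

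- **(I1)** If $u$ forces $v$, then $x^+(u)=x^-(v)$.
- **(I2)** If $uv\in E\setminus B$, then $I(u)\cap I(v)\ne\emptyset$.

For (I2), note that $u$ must be black before $v$ can force another vertex. So $x^-(u)<x^+(v)$, and symmetrically $x^-(v)<x^+(u)$. This interval model underlies the known bound on pathwidth by the zero forcing number [10].

Fix a second complete process from a ZFS of size $q$, with edge set $B'$. Define $T'$ and $J(v)=(y^-(v),y^+(v))$ in the same way. We call the edges of $B\cap B'$ *common*.

### B. The Diagram

Let $Q=[0,T]\times[0,T']$. For each vertex $v$, choose points $L_v,R_v,D_v,U_v$ on the left, right, lower and upper sides of the rectangle $I(v)\times J(v)$, subject to three rules.

1. If $u$ forces $v$ in the first process, then $R_u=L_v$. If $u$ forces $v$ in the second, then $U_u=D_v$. We call this the *point of the edge* $uv$.
2. If $uv$ is common, its point is the unique corner shared by the two rectangles.
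3. All other points avoid the corners of their own rectangles. Points coincide only as required by rules 1 and 2.

Such a choice exists by (I1) and (I2). Points of edges lie in the interior of $Q$. The remaining points lie on its boundary, $p$ on each vertical side and $q$ on each horizontal side.

Each vertex $v$ has two *rising arcs*, $L_vU_v$ and $D_vR_v$, and two *falling arcs*, $L_vD_v$ and $U_vR_v$. If the ends of an arc share a coordinate, then one of them is a corner, and both are the point of the same common edge. We discard such arcs. Every other rising arc is drawn as the graph of a continuous strictly increasing function. Every other falling arc is drawn as the graph of a continuous strictly decreasing function.

Read the arcs from left to right. At the point of an edge of $B\triangle B'$, one arc of each kind ends and one of each kind begins. At the point of a common edge, two arcs of one kind end and two of that kind begin, and we pair them arbitrarily. The arcs thus join into

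- $p+q$ *rising curves*, from the left or lower side of $Q$ to the upper or right side, and
- $p+q$ *falling curves*, from the left or upper side of $Q$ to the lower or right side.

Each chosen boundary point is an end of exactly one curve of each kind.

Every curve splits $Q$ into two sides. Let $z$ lie on a rising curve. The other points weakly above and weakly left of $z$ lie on one side, and those weakly below and weakly right of $z$ lie on the other. The mirror statement holds for falling curves. In particular, a rising curve and a falling curve meet at most once.

**Lemma III.1.** *Exactly $2(p+q)$ pairs consisting of a rising and a falling curve meet on the boundary of $Q$. Exactly $2pq-p-q$ such pairs meet in its interior.*

*Proof.* Curves touch the boundary only at their ends, which gives the first count. Let $X$ be the second count.

For a rising curve $\alpha$, let $s_\alpha$ equal $1$ on the side containing the upper left corner of $Q$, $0$ on $\alpha$, and $-1$ on the other side. Consider a falling curve from $z$ to $z'$. The difference $s_\alpha(z)-s_\alpha(z')$ is $2$ if the curves meet in the interior, $1$ if they meet on the boundary, and $0$ otherwise. With $\Phi=\sum_\alpha s_\alpha$, we obtain
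$$2X+2(p+q)=\sum_{\text{left, upper}}\Phi(z)-\sum_{\text{lower, right}}\Phi(z),$$
where the sums run over the chosen points on the indicated sides.

At the upper left corner, $\Phi=p+q$. Going down the left side, its values at the chosen points are $p+q-1,\ p+q-3,\ \dots,\ q-p+1$. These sum to $pq$. Likewise the upper side contributes $pq$. Starting from the lower right corner, where $\Phi=-(p+q)$, each of the other two sides contributes $-pq$. Hence $2X+2(p+q)=4pq$. ∎

### C. Difference Between Two Backbones

**Theorem III.2.** *Let $B$ and $B'$ be minimum backbones of $G$ for zero forcing sets of sizes $p$ and $q$ that have $t$ vertices in common. Then*
$$|B\cap B'|\ge n-pq+\binom t2 .$$

*Proof.* Let $v_1,\dots,v_t$ be the common leaders. Choose $L_{v_i}=(0,\frac{i}{t+1})$ and $D_{v_i}=(\frac{i}{t+1},0)$.

The single arc $L_{v_j}D_{v_j}$ is a whole falling curve. For $i<j$, it separates $L_{v_i}$ and $D_{v_i}$ from the upper and right sides of $Q$. The two rising curves starting at these points therefore meet it in the interior. This gives $2\binom t2$ pairs.

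Each edge of $B\triangle B'$ gives one further pair, which meets at the point of that edge. These pairs are distinct because their points are distinct. They differ from the previous pairs because their falling curves have at least two arcs. By Lemma III.1,
$$|B\triangle B'|+2\binom t2\le2pq-p-q .$$
Substituting $|B\triangle B'|=(n-p)+(n-q)-2|B\cap B'|$ completes the proof. ∎

We can now solve Problem 1.

**Theorem III.3.** *For any graph and any set of $m$ leaders, two minimum backbones satisfy $|B\setminus B'|\le\binom m2$. For every $m$ and every $n\ge\binom{m+1}2$, equality holds in some strong structurally controllable network with $n$ vertices. Moreover, $f_2(m)=\binom m2$.*

*Proof.* Apply Theorem III.2 with $p=q=t=m$ to the subgraph induced by the derived set. This gives $|B\setminus B'|\le m^2-m-\binom m2=\binom m2$.

For equality, take the part of the square grid induced by $\{(i,j):i,j\ge0,\ i+j\le m-1\}$. The leaders are the vertices with $i+j=m-1$. Order the followers by decreasing $i+j$, breaking ties by increasing $j$. In this order, $(i+1,j)$ can force $(i,j)$. So the $\binom m2$ horizontal edges form a minimum backbone, and by symmetry so do the vertical edges. This network has $\binom m2$ followers, which also determines $f_2(m)$. For larger $n$, attach a path to $(0,0)$. ∎

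A network may have no necessary edge, but every sufficiently large set of edges in a minimum backbone is necessary as a group.

**Corollary III.4.** *Let $X$ be any set of more than $\binom m2$ edges of a minimum backbone. Then deleting some subset of $X$ with at most $m$ edges lowers $\zeta(G,V_\ell)$. If $V_\ell$ is a ZFS, this deletion destroys strong structural controllability.*

*Proof.* By Theorem III.3, $E\setminus X$ contains no minimum backbone. Apply Lemma II.1. ∎

## IV. Crossing Diagrams for Many Backbones

We now allow the operator to choose both the leaders and the backbone at random.

**Theorem IV.1.** *Let $G$ have $n$ vertices. Choose a ZFS of size $m$, and a minimum backbone $B'$ for it, according to any probability distribution. If every edge lies in $B'$ with probability at most $\rho\le1/2$, then*
$$n-m\le4000\,\rho\,m^2 .$$

We compare one fixed process with the random one. First we show that many edges are in a favorable position in the resulting diagram. Then we show that these edges force crossings, whose total number is limited by Lemma III.1.

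### A. Good Pairs

Write $\mu_e=\Pr(e\in B')$. A minimum backbone has $n-m$ edges and maximum degree at most two. Therefore
$$\mu_e\le\rho,\qquad\sum_{e\in E}\mu_e=n-m,\qquad\sum_{e\ni v}\mu_e\le2\quad\text{for every }v\in V.\tag{1}$$

Fix one complete process from a ZFS of size $m$, with edge set $B$ and intervals $I(v)$. Choose distinct numbers
$$\tau(v)\in\bigl(x^+(v)-\tfrac12,\ x^+(v)\bigr),\qquad v\in V.$$

**Definition** (*Good Pair*). An ordered pair $(b,c)$ is a *candidate* if $bc\in E\setminus B$ and $\tau(c)<\tau(b)$. Its *weight* is $\mu_{bc}$. A candidate is *good* if $B'$ contains no edge $ba$ with $\tau(a)\le\tau(c)$.

**Lemma IV.2.** *If $\rho\le1/25$, the expected total weight of the good pairs is at least $(n-m)/5$.*

*Proof.* Fix $b$. List its candidates $(b,c_1),(b,c_2),\dots$ in increasing order of $\tau(c_i)$. Let $w_i$ be the total weight of the first $i$ of them, and let $r_b\le2$ be the total weight of all of them.

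The edges $ba$ with $\tau(a)\le\tau(c_i)$ are $bc_1,\dots,bc_i$, together with at most one edge of $B$, namely the one along which $b$ is forced. Put $\theta=1-2\rho$. By the union bound, $(b,c_i)$ is good with probability at least
$$1-\rho-w_i\ge\theta-w_{i-1}.$$
Writing $z_+=\max\{z,0\}$, the expected weight of the good pairs with first entry $b$ is at least
$$\sum_i(w_i-w_{i-1})(\theta-w_{i-1})_+\ \ge\ \int_0^{r_b}(\theta-w)_+\,dw\ \ge\ \frac{r_b}2\int_0^2(\theta-w)_+\,dw\ =\ \frac{\theta^2r_b}4 .$$
Both inequalities hold because the integrand is nonincreasing.

Every edge outside $B$ gives exactly one candidate. By (1), $\sum_br_b\ge(1-\rho)(n-m)$. Finally, $(1-2\rho)^2(1-\rho)/4\ge1/5$ for $\rho\le1/25$. ∎

### B. Crossings Forced by Good Pairs

Fix an outcome $B'$ and a process that produces it, with intervals $J(v)$. We draw the diagram of $B$ and $B'$ with the following choices.

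- The point of an edge $uv\in B'\setminus B$ has abscissa $\min\{\tau(u),\tau(v)\}$. This number lies in $I(u)\cap I(v)$ by (I2) and integrality.
- A point $D_v$ or $U_v$ on the boundary of $Q$ has abscissa $\tau(v)$.
- The points of the edges in $B\setminus B'$, and the points on the vertical sides of $Q$, have distinct heights with fractional parts in $(\frac13,\frac23)$.

These choices respect rules 1–3. They also have the following consequence for every vertex $c$:
$$\text{each of }D_c,\ U_c\text{ either equals }R_c\text{ or has abscissa at most }\tau(c).\tag{2}$$

Let $(b,c)$ be good. By (I2), $\tau(c)>x^-(b)+\frac12$. If $a$ forces $b$ in the fixed process, then $\tau(a)<x^-(b)<\tau(c)$, so $ab\notin B'$. Hence $L_b$ is not the point of a common edge. The abscissa of $U_b$ or $D_b$ is therefore $\tau(b)$, $x^+(b)$, or $\tau(a)$ for some $ab\in B'$. In each case it exceeds $\tau(c)$.

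For every vertex $b$ that is the first entry of a good pair, we can thus draw
$$L_bU_b\ \text{ through }\ \bigl(x^-(b)+\tfrac12,\ y^+(b)-\tfrac13\bigr),\qquad L_bD_b\ \text{ through }\ \bigl(x^-(b)+\tfrac12,\ y^-(b)+\tfrac13\bigr).$$
Let $\alpha_b$ and $\beta_b$ be the rising and falling curves containing these two arcs, viewed as functions of the abscissa.

Put $F(c)=\{b:(b,c)\text{ is good}\}$. For $b\in F(c)$, both arcs cross the vertical line at $\tau(c)$ away from their ends, and
$$y^-(b)<\beta_b(\tau(c))<y^-(b)+\tfrac13,\qquad y^+(b)-\tfrac13<\alpha_b(\tau(c))<y^+(b).\tag{3}$$
A curve crosses this line at most once. So the curves $\alpha_b$, $b\in F(c)$, are distinct, and so are the curves $\beta_b$.

If $b\in F(c)$, then $bc\notin B'$, so $J(b)$ meets $J(c)$. Therefore $F(c)$ is the union of the three sets
$$F_0(c)=\{b\in F(c):J(b)\subseteq J(c)\},\qquad F_\pm(c)=\{b\in F(c):y^\pm(c)\in J(b)\}.$$

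Let $\kappa(v)$ be the number of pairs consisting of an arc of $v$ and a curve of the opposite kind that meets it. Arcs include their ends. An interior meeting point of two curves lies on at most two arcs of each, and a boundary meeting point lies on one arc of each. By Lemma III.1,
$$\sum_{v\in V}\kappa(v)\le4(2m^2-2m)+2\cdot4m=8m^2.\tag{4}$$

**Lemma IV.3.** *For every vertex $c$, the following hold.*

*(a) $|F_0(c)|\le\kappa(c)$.*

*(b) If $F$ is $F_+(c)$ or $F_-(c)$, and $b\in F$, then $|\{b'\in F:x^-(b')\ge x^-(b)\}|\le\kappa(b)$.*

*Proof.* Write $\tau=\tau(c)$.

(a) Let $b\in F_0(c)$. By (3),
$$y^-(c)<\beta_b(\tau)<\alpha_b(\tau)<y^+(c).$$
The point $R_c$ has abscissa greater than $\tau$.

Suppose first that the height of $R_c$ exceeds $\beta_b(\tau)$. Then $D_c\ne R_c$. By (2), $D_c$ is below and weakly left of $(\tau,\beta_b(\tau))$, while $R_c$ is above and right of it. So $\beta_b$ meets the rising arc $D_cR_c$.

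Otherwise the height of $R_c$ is less than $\alpha_b(\tau)$. Then $U_c\ne R_c$. By (2), $U_c$ is above and weakly left of $(\tau,\alpha_b(\tau))$, while $R_c$ is below and right of it. So $\alpha_b$ meets the falling arc $U_cR_c$.

Different vertices $b$ give different curves, which proves (a).

(b) Let $b'\in F$ satisfy $x^-(b')\ge x^-(b)$, so that $L_b$ is weakly left of $L_{b'}$. The intervals $J(b)$ and $J(b')$ intersect and have integer ends. Hence they overlap in length at least one, and (3) gives
$$\alpha_b(\tau)>\beta_{b'}(\tau),\qquad\beta_b(\tau)<\alpha_{b'}(\tau).$$
Both $\alpha_{b'}$ and $\beta_{b'}$ pass through $L_{b'}$.

If $L_b$ is weakly below $L_{b'}$, then $L_b$ lies on $\beta_{b'}$ or on its lower side. The point $(\tau,\alpha_b(\tau))$ of the arc $L_bU_b$ lies on its upper side. So $\beta_{b'}$ meets $L_bU_b$.

If $L_b$ is above $L_{b'}$, then $L_b$ lies on the upper side of $\alpha_{b'}$. The point $(\tau,\beta_b(\tau))$ of the arc $L_bD_b$ lies on its lower side. So $\alpha_{b'}$ meets $L_bD_b$.

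Different vertices $b'$ give different curves, which proves (b). ∎

### C. Proof of the Main Bound

*Proof of Theorem IV.1.* If $n\le10m$, then (1) gives $n-m\le\rho\binom n2\le50\rho m^2$.

Next, Theorem III.2 gives
$$n-m^2\le\mathbb E\,|B\cap B'|\le\rho(n-m)\le\tfrac12(n-m),$$
so $n-m\le2m^2$. If $\rho>1/25$, this is again at most $50\rho m^2$.

We may thus assume that $n>10m$ and $0<\rho\le1/25$. By Lemma IV.2, fix an outcome whose good pairs have total weight at least $(n-m)/5$, and draw its diagram as above. Put $K=1/(25\rho)$. Call a vertex $b$ *heavy* if $\kappa(b)>K$, and *light* otherwise. Every good pair $(b,c)$ belongs to at least one of three groups.

- *Pairs with $b\in F_0(c)$.* By Lemma IV.3(a) and (4), there are at most $8m^2$ of them. Their weight is at most $8\rho m^2$.
- *Pairs with $b$ heavy.* By (4), there are at most $8m^2/K$ heavy vertices. By (1), these pairs have weight at most $16m^2/K=400\rho m^2$.
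- *Pairs with $b$ light and $b\in F_+(c)\cup F_-(c)$.* Each of these two sets has at most $K$ light members, by Lemma IV.3(b) applied to a light member with the smallest $x^-$. These pairs have weight at most $2K\rho n=2n/25$.

Since $n<\frac{10}9(n-m)$, we conclude that
$$\frac{n-m}5\le408\rho m^2+\frac4{45}(n-m).$$
Thus $n-m\le3672\,\rho m^2$. ∎

### D. Consequences

**Corollary IV.4.** *If a network with $m$ leaders has $k\ge2$ pairwise edge-disjoint backbones, then*
$$k\,\bigl(\zeta(G,V_\ell)-m\bigr)\le4000\,m^2 .$$
*In particular, $f_k(m)\le4000\,m^2/k$.*

*Proof.* Replace each backbone by a minimum backbone contained in it, and pass to the subgraph induced by the derived set. Choose one of the $k$ backbones uniformly at random and apply Theorem IV.1 with $\rho=1/k$. ∎

A single minimum backbone can be arbitrarily large, even with one leader. In contrast, any family of two or more disjoint minimum backbones has only $O(m^2)$ edges in total.

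Because Theorem IV.1 allows the leaders to vary, it also bounds the number of leaders in symmetric networks.

**Corollary IV.5.** *If $G$ is edge-transitive and has average degree at least three, then every ZFS of $G$ has at least $\sqrt{|E|}/64$ vertices.*

*Proof.* Take a smallest ZFS, of size $m<n$, and a minimum backbone $B$ for it. Apply a uniformly random automorphism to both. The image $B'$ contains each edge with probability $\rho=(n-m)/|E|$.

If $|E|\ge2n$, then $\rho\le1/2$, and Theorem IV.1 gives $|E|\le4000m^2$. Otherwise, the degree assumption gives $\rho\le2/3$. By Theorem III.2, $n-m^2\le\mathbb E\,|B\cap B'|\le2n/3$, and so $|E|<2n\le6m^2$. In both cases $|E|\le(64m)^2$. ∎

*Example.* The order $\sqrt{|E|}$ is attained by complete graphs. It is also attained by the $s\times s$ toroidal grids, in which two consecutive columns form a ZFS. Cycles show that the degree assumption cannot be dropped. Prisms have a ZFS of size four, so vertex-transitivity would not suffice.

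## V. Constructions and Comparison

We now build networks with many disjoint backbones. The use of lattice directions in convex position follows the distance preserver constructions of Coppersmith and Elkin [11]. The choice of directions on a sphere is due to Behrend [12].

**Lemma V.1.** *Let $S,W\subset\mathbb Z^d$ be finite. Suppose that each $g\in S$ has a linear functional $\phi_g$ with $\phi_g(g)>\phi_g(h)$ for all $h\in(S\setminus\{g\})\cup(-S)$. Put*
$$V=W\cup(W-S),\qquad B_g=\{\{v-g,v\}:v\in W\},\qquad E=\bigcup_{g\in S}B_g .$$
*Then $V\setminus W$ is a ZFS of $(V,E)$, and the sets $B_g$ are pairwise edge-disjoint minimum backbones.*

*Proof.* The hypothesis implies that $S\cap(-S)=\emptyset$, so the sets $B_g$ are disjoint. It also implies that $\phi_g(g)>0$.

Fix $g$ and treat the vertices of $W$ in nondecreasing order of $\phi_g$. When $v$ is reached, all vertices with a smaller value of $\phi_g$ are black. These include $v-g$. They also include every neighbor of $v-g$ other than $v$, since such a neighbor is $v-g+h$ with $h\in(S\setminus\{g\})\cup(-S)$. So $v-g$ can force $v$. ∎

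**Proposition V.2.**

*(a) If $k\ge2$ and $m\ge3k^3$, then $f_k(m)\ge m^2/(36k^3)$.*

*(b) For every integer $d\ge4$ and $m=2^{d(d+1)}$, there is $k\ge m^{1-4/(d+1)}$ with $k\,f_k(m)\ge m^{2-5/(d+1)}$.*

*Proof.* Attaching a new leader to an existing leader preserves all backbones. So $f_k$ is nondecreasing, and it suffices to use at most $m$ leaders.

(a) Let $S=\{(j,k^2-j^2):0\le j<k\}$. For the point with first coordinate $j$, use the functional $(x,y)\mapsto2jx+y$. Its value at $(i,k^2-i^2)\in S$ is $k^2+j^2-(i-j)^2$. This value is positive and is largest exactly at $i=j$.

Put $s=\lfloor m/(3k^3)\rfloor\ge m/(6k^3)$ and $W=\{1,\dots,ks\}\times\{1,\dots,k^2s\}$. Then $|W|=k^3s^2\ge m^2/(36k^3)$ and $|V|\le k^3(s+1)^2$. The number of leaders is at most $k^3(2s+1)\le m$.

(b) Let $r=2^d$ and $W=\{1,\dots,r\}^d$. The squared norm takes at most $dr^2\le r^3$ values on $W$. So some $S\subseteq W$ of size $k\ge r^{d-3}$ lies on a sphere centered at the origin. By the Cauchy–Schwarz inequality, the functionals $\phi_g=\langle g,\cdot\rangle$ satisfy the hypothesis of Lemma V.1. Finally, $|V|\le(2r)^d=r^{d+1}=m$ and $k|W|\ge r^{2d-3}$. ∎

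Combining Corollary IV.4 with Proposition V.2(a) gives
$$\frac{m^2}{36k^3}\le f_k(m)\le\frac{4000\,m^2}{k}\qquad(k\ge2,\ m\ge3k^3).$$
Thus $f_k(m)=\Theta(m^2)$ for every fixed $k\ge2$. By Proposition V.2(b), no bound of the form $O(m^2/k^{1+\varepsilon})$ with fixed $\varepsilon>0$ holds for all $k$ and $m$. Hence both exponents in Corollary IV.4 are optimal.

The upper bounds depend on the links being undirected. If the two directions of each edge count as separate links, a cycle of any length with two adjacent leaders has two processes that share no link, one in each direction.

## VI. Conclusion

In an undirected strong structurally controllable network, the number of leaders limits how much a backbone can vary. With $m$ leaders, at most $\binom m2$ edges of a minimum backbone can be replaced at once. Any two or more pairwise disjoint minimum backbones together contain only $O(m^2)$ edges, and randomizing the leaders does not avoid this limit.

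The order of $f_k(m)$ is determined here for fixed $k$, and up to a factor $m^{o(1)}$ along a sequence with $k=m^{1-o(1)}$. It remains open for intermediate $k$. For networks that are only partly controllable, our results concern ZFS-based backbones and do not cover backbones that preserve the exact dimension of SSC.

## References

[1] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Math. Soc.*, vol. 36, 1961.

[2] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[3] O. U. Ahmad, W. Abbas, and M. Shabbir, "Controllability backbone in networks," arXiv:2309.02649, 2023.

[4] W. Abbas, "Resilient strong structural controllability in networks using leaky forcing in graphs," arXiv:2303.02366, 2023.

[5] D. Ferrero, M. Flagg, H. T. Hall, L. Hogben, J. C.-H. Lin, S. A. Meyer, S. Nasserasr, and B. Shader, "Rigid linkages and partial zero forcing," arXiv:1808.05553, 2018.

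[6] E. L. Xu and G. Han, "The minimum number of hubs in networks," arXiv:1308.2865, 2013.

[7] C. Chekuri and J. Chuzhoy, "Degree-3 treewidth sparsifiers," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2015, arXiv:1410.1016.

[8] AIM Minimum Rank – Special Graphs Work Group, "Zero forcing sets and the minimum rank of graphs," *Linear Algebra Appl.*, vol. 428, 2008.

[9] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[10] F. Barioli et al., "Parameters related to tree-width, zero forcing, and maximum nullity of a graph," *J. Graph Theory*, vol. 72, 2013.

[11] D. Coppersmith and M. Elkin, "Sparse sourcewise and pairwise distance preservers," *SIAM J. Discrete Math.*, vol. 20, 2006.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.
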